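# FISHER GEOMETRY AND FINITE-SAMPLE ADMISSIBILITY OF BAYESIAN PREDICTIVE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Prediction under the Kullback–Leibler loss is studied for independent and identically distributed observations from a regular parametric model with common support. Suppose that the Fisher manifold, weighted by a positive continuous prior density and with any boundary treated as reflecting, is nonparabolic. The Bayesian predictive distribution is then shown to be inadmissible at every sample size for which the posterior is proper. No uniformity in the parameter is assumed, and an explicit lower bound for the improvement is obtained. The converse is proved for large samples and finite risk under doubling, Poincaré and separation conditions, and it is shown to fail for the logarithmic series model. For prediction at the observed covariates in a Poisson log-linear model with $d$ parameters, the Jeffreys prior gives an admissible predictive distribution if and only if $d\le2$.

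**1. Introduction.** Let $x=(x(1),\dots,x(n))$ and $y=(x(n+1),\dots,x(n+m))$ consist of independent observations from a density $p(\cdot|\theta)$, where $\theta$ ranges over a connected $d$-dimensional manifold $\Theta$. We observe $x$ and report a predictive density $q(y;x)$, whose risk is

$$R(\theta,q)=E_\theta[D(p(y|\theta),q(y;x))]=E_\theta\left[\log\frac{p(y|\theta)}{q(y;x)}\right].$$

The model is assumed to be *regular* in the following sense. The densities are positive and jointly measurable, the map $\theta\mapsto p(\cdot|\theta)^{1/2}$ is continuously differentiable in $L^2$, and the Fisher information $g$ of one observation is positive definite. Thus $g$ is a Riemannian metric, and its volume measure is the Jeffreys prior $\pi_{\mathrm J}$.

We also allow the *Poisson setting*, in which $x_i$ and $y_i$, $i=1,\dots,N$, are independent Poisson variables with means $a\lambda_i(\theta)$ and $b\lambda_i(\theta)$. Here $\lambda$ is a $C^1$ immersion into $(0,\infty)^N$, and $g$ is the information for unit exposure. In this setting $n$ and $m$ stand for the positive real numbers $a$ and $b$.

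A prior $\pi$ is a measure on $\Theta$, possibly infinite, with a positive continuous density. The posterior is called proper if $p_\pi(x)=\int p(x|\theta)\,d\pi$ is finite almost everywhere. The Bayesian predictive density is then

$$p_\pi(y|x)=\frac{\int p(y|\theta)p(x|\theta)\,d\pi}{p_\pi(x)}.$$

For $d\ge3$ independent Poisson observables, Komaki (2004) proved that $p_{\pi_{\mathrm J}}$ is inadmissible for all $a$ and $b$. The normal model behaves in the same way [Komaki (2001), George, Liang and Xu (2006) and Brown, George and Xu (2008)], and so do gamma scale models [Li and Komaki (2026)]. These results are exact, and their proofs use special properties of the models.

A general explanation was proposed by Komaki (2006). If $(\Theta,g)$ has a Green function, then $p_{\pi_{\mathrm J}}$ can be improved in the $n^{-2}$ term of the risk expansion. The expansion does not establish inadmissibility for any given $n$, because $\Theta$ is not compact and the remainder may exceed the improvement far from a fixed point. We show that the geometric condition nevertheless implies exact inadmissibility, in every regular model and at every sample size with a proper posterior, provided that any boundary is treated as reflecting.

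Section 2 contains this theorem and a simple test for applying it. One consequence is that any three independent regular one-parameter models with improper Jeffreys priors exhibit the Stein phenomenon whenever the posterior is proper. Section 3 gives conditions under which the geometric criterion is also necessary for inadmissibility. Section 4 treats Poisson log-linear models, shows that the converse is false without such conditions, and compares the results with earlier work.

**2. A predictive distribution dominating the Bayesian predictive distribution.** Gradients and their norms are taken with respect to $g$. A bounded measurable function $W\ge0$ that is not almost everywhere zero is called a *Hardy weight* if

$$\int WH^2\,d\pi\le\int|\nabla H|^2\,d\pi\qquad\text{for all }H\in C^1(\Theta)\cap L^2(\pi).\tag{1}$$

We call $(\Theta,g,\pi)$ *nonparabolic* if it has a Hardy weight, and *parabolic* otherwise.

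When $g$ is complete and $\pi=\pi_{\mathrm J}$, nonparabolicity is equivalent to the existence of a Green function. Indeed, completeness allows us to restrict (1) to compactly supported $H$ by a cutoff. A Green function provides a smooth nonconstant superharmonic function $f>0$. Expanding $\int|\nabla H-H\nabla\log f^{1/2}|^2d\pi\ge0$ then shows that

$$W=\min\{\kappa,\,-f^{-1/2}\Delta f^{1/2}\}\tag{2}$$

is a Hardy weight for every $\kappa>0$. If there is no Green function, all compact sets have zero capacity [Grigor'yan (1999), Theorem 5.1], and no Hardy weight exists.

When $g$ is incomplete, $H$ in (1) need not vanish at the boundary. This is the sense in which the boundary is reflecting. In particular, a proper prior is always parabolic.

We write $\overline W(x)$ for the posterior mean of $W$, and $M$ for the $\sigma$-finite measure with density $p_\pi(x)$.

THEOREM 1. *Suppose that the model is regular, that the posterior is proper and that $W\le\kappa$ is a Hardy weight. Then there is a predictive density $q$ such that*

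$$R(\theta,q)+\frac{m}{(n+m)(n+\kappa)}\,E_\theta[\overline W(x)]\le R(\theta,p_\pi)\qquad\text{for all }\theta.\tag{3}$$

*If $(\Theta,g,\pi)$ is nonparabolic, $p_\pi$ is therefore inadmissible for every $m$ and every $n$ for which the posterior is proper.*

PROOF. Let $u\in L^2(M)$ be bounded, and put $H(\theta)=E_\theta[u(x)]$. Then $H$ is $C^1$ by regularity, and $\int H^2d\pi\le\int u^2dM<\infty$. For a tangent vector $v$,

$$\partial_vH=2\int\{u(x)-H(\theta)\}\,p(x|\theta)^{1/2}\,\partial_v\{p(x|\theta)^{1/2}\}\,dx.$$

The Cauchy–Schwarz inequality gives the Cramér–Rao bound

$$|\nabla H|^2\le n\operatorname{Var}_\theta(u).\tag{4}$$

By (1) and (4), the hypothesis of Lemma 1 below is satisfied. □

LEMMA 1. *Suppose that the posterior is proper. Let $W$ be measurable and not almost everywhere zero, with $0\le W\le\kappa$. If*

$$\int W\,(E_\theta u)^2\,d\pi\le n\int\operatorname{Var}_\theta(u)\,d\pi\tag{5}$$

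*for all bounded $u\in L^2(M)$, then (3) holds for some $q$, and $p_\pi$ is inadmissible.*

Lemma 1 is proved in the Appendix. The dominating density has the form

$$q(y;x)=p_\pi(y|x)\,\frac{Tu(x,y)}{Pu(x)},\qquad Pu(x)=\int Tu(x,y)\,p_\pi(y|x)\,dy.\tag{6}$$

Here $Tu(x,y)$ is the average of $u$ over all ordered selections of $n$ of the $n+m$ observations. In the Poisson setting, it is the expectation of $u(x')$, where the $x_i'$ are independent binomial variables with $x_i+y_i$ trials and success probability $a/(a+b)$. The function $u$ is a positive superharmonic function of the Markov kernel $P$.

Nonparabolicity can often be verified along a single bundle of curves.

COROLLARY 1. *Suppose that an open subset of $\Theta$ has coordinates $(t,\xi)\in(0,\infty)\times U$, where $U\subset\mathbf R^{d-1}$ is open, and let $\pi(t,\xi)$ be the prior density in these coordinates. If*

$$\int_1^\infty\pi(t,\xi)\,dt=\infty\quad\text{and}\quad\int_1^\infty\frac{g_{tt}(t,\xi)}{\pi(t,\xi)}\,dt<\infty\tag{7}$$

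*for all $\xi\in U$, then $p_\pi$ is inadmissible whenever the posterior is proper. For $d=1$, the variable $\xi$ is omitted.*

PROOF. Choose a compact set $F\subset U$ of positive measure on which the second integral is at most a constant $C$. Let $H\in C^1\cap L^2(\pi)$. The first condition implies that $\liminf_{t\to\infty}|H(t,\xi)|=0$ for almost every $\xi$. For such $\xi\in F$ and $s\ge1$,

$$H(s,\xi)^2\le\left(\int_1^\infty|\partial_tH|\,dt\right)^2\le C\int_1^\infty\frac{(\partial_tH)^2}{g_{tt}}\,\pi(t,\xi)\,dt.$$

We have $(\partial_tH)^2\le g_{tt}|\nabla H|^2$. Integration over $[1,2]\times F$ therefore shows that a small multiple of the indicator of this set is a Hardy weight. □

For the Poisson priors $\prod_i\lambda_i^{\beta_i-1}/(\sum_i\lambda_i)^\alpha$, take $t=\sum_i\lambda_i$ and $\xi=\lambda/t$. Then (7) becomes $\sum_i\beta_i-\alpha>1$, which is the exact threshold found by Komaki (2004).

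COROLLARY 2. *In each of the following cases, $p_\pi$ is inadmissible for every $m$ and every $n$ for which the posterior is proper.*

(i) *The model is a product of regular models with separate parameters, at least three factors are one-dimensional with improper Jeffreys priors, and $\pi=\pi_{\mathrm J}$.*

(ii) *The model is regular, $(\Theta,g)$ is smooth, complete and simply connected, and $\pi=\pi_{\mathrm J}$. Either $d\ge3$ and the sectional curvature is nonpositive, or $d=2$ and the curvature is at most a negative constant.*

(iii) *The model is the gamma, beta or Dirichlet family with all parameters unknown, and $\pi=\pi_{\mathrm J}$.*

(iv) *The model is a regular location–scale family on $\mathbf R$, and $\pi$ is the right invariant prior $d\mu\,d\sigma/\sigma$.*

PROOF. We verify (7) in each case.

(i) In arc length coordinates, the product of the three factors contains a Euclidean octant. With $t$ its polar radius, $g_{tt}=1$ and $\pi(t,\xi)$ is proportional to $t^2$.

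(ii) In geodesic polar coordinates, $g_{tt}=1$. By Rauch's comparison theorem, the volume density is at least a multiple of $t^{d-1}$ in the first case and of $\sinh(ct)$, $c>0$, in the second.

(iii) The trigamma function satisfies $\psi'(t)=t^{-1}+t^{-2}/2+O(t^{-3})$. For the gamma family with shape $t$ and mean $\xi$, we have $g=\operatorname{diag}\{\psi'(t)-1/t,\ t/\xi^2\}$. Hence $g_{tt}\asymp t^{-2}$ and $\pi(t,\xi)\asymp t^{-1/2}$.

For the Dirichlet family with parameters $\alpha_i=t\xi_i$, where $\sum_{i=1}^d\xi_i=1$ and $d\ge2$, the information matrix for $\alpha$ has entries $\delta_{ij}\psi'(\alpha_i)-\psi'(t)$. Its determinant is

$$\prod_i\psi'(\alpha_i)\left\{1-\psi'(t)\sum_i\frac1{\psi'(\alpha_i)}\right\}\asymp t^{-d-1}.$$

Thus $\pi(t,\xi)\asymp t^{(d-3)/2}$, while $g_{tt}\sim(d-1)/(2t^2)$.

(iv) Put $(\mu,\sigma)=(t\xi,t)$. Then $\pi(t,\xi)=1$ and $g_{tt}=c(\xi)/t^2$. □

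**3. A necessary and sufficient condition for admissibility.** The Fisher metric describes only infinitesimal changes of the parameter. For a converse of Theorem 1, we require that distant parameters be distinguishable and that the local geometry be controlled.

Let $\operatorname{dist}$ denote the Riemannian distance and $B(\theta,r)$ the open ball. Consider the following conditions, where $C_0\ge2$, $C_1$ and $L$ are constants.

(A1) For all $\theta$ and $0<r\le4$,
$$\pi(B(\theta,2r))\le C_0\,\pi(B(\theta,r))<\infty.$$

(A2) For all $\theta$ and all $H\in C^1\cap L^2(\pi)$,
$$\inf_{c\in\mathbf R}\int_{B(\theta,4)}(H-c)^2\,d\pi\le C_0\int_{B(\theta,4)}|\nabla H|^2\,d\pi.$$

(A3) For all $\theta$ and $\theta'$, the density of the whole sample $x$ satisfies
$$\int\{p(x|\theta)p(x|\theta')\}^{1/2}\,dx\le C_1\exp\{-L\operatorname{dist}(\theta,\theta')\}.$$

THEOREM 2. *For each $C_0$ there is a constant $L$ with the following property. Suppose that the model is regular, that* (A1)–(A3) *hold, that the posterior is proper and that $R(\theta,p_\pi)<\infty$ for all $\theta$. Then $p_\pi$ is admissible if and only if $(\Theta,g,\pi)$ is parabolic.*

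The proof uses the following form of the method of Blyth (1951). Put $\ell(s,t)=s\log(s/t)-s+t$.

LEMMA 2. *Suppose that the posterior is proper and that $R(\theta,p_\pi)<\infty$ for all $\theta$. Let $G_l(\theta)$ and $\gamma_l(x)$ be positive measurable functions. Assume that each $G_l$ is $\pi$-integrable, that $G_l\ge c>0$ on a fixed set of positive measure, and that*

$$\int E_\theta[\ell(G_l(\theta),\gamma_l(x))]\,d\pi\to0.\tag{8}$$

*Then $p_\pi$ is admissible.*

Lemma 2 and Theorem 2 are proved in the Appendix.

COROLLARY 3. *Let $d\pi=f\,d\pi_{\mathrm J}$, where $\log f$ is Lipschitz for the Fisher distance. Assume that the posterior is proper and that the risk of $p_\pi$ is finite. In each of the following cases, $p_\pi$ is admissible if and only if $(\Theta,g,\pi)$ is parabolic.*

(i) *The metric is smooth and complete with Ricci curvature bounded below, the Hellinger affinity for one observation is at most $Ce^{-c\operatorname{dist}(\theta,\theta')}$ for some $c>0$, and $n\ge n_0$. Here $n_0$ depends only on the model and the prior.*

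(ii) *The model consists of $d$ independent Poisson observables with unrestricted positive means, and $a,b>0$ are arbitrary.*

PROOF. Multiplication by $f$ changes only the constant in (A1) and (A2), so it suffices to verify these conditions for $\pi_{\mathrm J}$.

In case (i), they follow from the Bishop–Gromov theorem and from the Poincaré inequality on balls under a lower Ricci bound [Buser (1982)]. Affinities multiply over independent observations, so (A3) holds for $n\ge L/c$.

In case (ii), the coordinates $2\lambda_i^{1/2}$ identify $\Theta$ with a Euclidean orthant. Convexity gives (A1), and the Poincaré inequality for convex sets of bounded diameter [Payne and Weinberger (1960)] gives (A2). The affinity equals $\exp(-a\operatorname{dist}^2/8)$, so (A3) holds for every $L$. □

**4. Some count models and discussion.**

4.1. *Poisson log-linear models.* In the Poisson setting, let

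$$\lambda_i(\theta)=\exp(o_i+z_i^\top\theta),\qquad\theta\in\mathbf R^d,\tag{9}$$

where the offsets $o_i$ are known and the covariates $z_1,\dots,z_N$ span $\mathbf R^d$. Write $\mu=\sum_i\lambda_i$. When the model has a constant term, the total count separates from the proportions, as in Komaki (2004). The next theorem does not require such a separation.

THEOREM 3. *For every model (9) and all $a,b>0$, the Bayesian predictive distribution based on the Jeffreys prior exists and has finite risk. It is admissible if and only if $d\le2$.*

PROOF. We have $g=\sum_i\lambda_iz_iz_i^\top$. By the Cauchy–Binet formula,

$$\det g=\sum_S(\det Z_S)^2\prod_{i\in S}\lambda_i,\tag{10}$$

where $S$ runs over the sets of $d$ indices for which $Z_S=(z_i)_{i\in S}$ is nonsingular. Hence $\pi_{\mathrm J}$ is bounded by the sum of the measures $|\det Z_S|\prod_{i\in S}\lambda_i^{1/2}\,d\theta$. In the coordinates $(\lambda_i)_{i\in S}$, such a measure is $\prod_{i\in S}\lambda_i^{-1/2}d\lambda_i$. Therefore

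$$\pi_{\mathrm J}\{\mu\le t\}\le Ct^{d/2}.$$

Lemma 3 below now gives existence and finite risk for all $d$, and admissibility for $d\le2$.

Let $d\ge3$. The polyhedron $\{v:z_i^\top v\le1\text{ for all }i\}$ contains the origin and contains no line, so it has a vertex $v$. At this vertex, $z_i^\top v=1$ for all $i$ in one of the sets $S$. Write $\theta=tv+\xi$ with $\xi\perp v$. For fixed $\xi$, we have $g_{tt}=O(e^t)$ as $t\to\infty$, and (10) gives $\pi_{\mathrm J}(t,\xi)\ge c(\xi)e^{dt/2}$. Thus (7) holds. □

LEMMA 3. *In the Poisson setting, suppose that $\int e^{-a\mu/2}d\pi<\infty$. Then the posterior is proper and $p_\pi$ has finite risk. If $\pi\{\mu\le t\}\le C(1+t)$ for all $t>0$, then $p_\pi$ is admissible.*

Lemma 3 is proved in the Appendix.

4.2. *The logarithmic series model.* The converse of Theorem 1 can fail even for a classical one-parameter exponential family. Consider

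$$p(j|t)=\frac{(1-e^{-t})^j}{jt},\qquad j=1,2,\dots,\quad t>0.\tag{11}$$

THEOREM 4. *For the model (11), $(\Theta,g,\pi_{\mathrm J})$ is parabolic and satisfies* (A1) *and* (A2). *For all $n,m\ge1$, the posterior is proper and $p_{\pi_{\mathrm J}}$ has finite risk, but $p_{\pi_{\mathrm J}}$ is inadmissible.*

PROOF. Put $\omega=1-e^{-t}$. The first two moments of (11) are $\omega e^t/t$ and $\omega e^{2t}/t$, and the natural parameter is $\log\omega$. Hence

$$g(t)=\frac{t-\omega}{\omega t^2}.$$

The Jeffreys density thus lies between two positive multiples of $t^{-1/2}$ on $(0,\infty)$. In terms of arc length $s$, we obtain a half-line with Lebesgue measure, which satisfies (A1) and (A2). The functions $H=e^{-s/l}$, $l\to\infty$, show that it has no Hardy weight.

Since $p(x|t)\le\min(1,1/t)$, the marginal $p_{\pi_{\mathrm J}}(x)$ is bounded. Restricting the prior integral to $[1,2]$ shows that $-\log p_{\pi_{\mathrm J}}(x,y)$ grows at most linearly in the observations. The risk is therefore finite.

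Let $u\in L^2(M)$ be bounded, and put $H(t)=E_tu$. We have $p(j|t)\le2p(j|2t)$ for every $j$, so

$$\{H(t)-H(2t)\}^2\le E_t[\{u-H(2t)\}^2]\le2^n\operatorname{Var}_{2t}(u).$$

Because $H\in L^2(\pi_{\mathrm J})$, the sum $\sum_k2^{k/2}H(2^kt)^2$ is finite for almost every $t\in[1,2]$. For such $t$, $H(2^kt)\to0$. Telescoping and the Cauchy–Schwarz inequality give

$$H(t)^2\le C2^n\sum_{k\ge1}2^{k/2}\operatorname{Var}_{2^kt}(u).$$

Integrating over $[1,2]$ and changing variables in each term, we obtain

$$\int_1^2H^2\,d\pi_{\mathrm J}\le C'2^n\int\operatorname{Var}_t(u)\,d\pi_{\mathrm J}.$$

Thus (5) holds for a small multiple of the indicator of $[1,2]$, and Lemma 1 applies. □

In this model the Fisher distance between $t$ and $2t$ tends to infinity, although a sample of fixed size cannot reliably distinguish the two values. This is what (A3) excludes.

4.3. *Relation to previous work.* For $m=1$, the expansion of Komaki (2006) gives the improvement from using $f\pi_{\mathrm J}$ in place of $\pi_{\mathrm J}$ as

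$$-\frac2{n^2}\,f^{-1/2}\Delta f^{1/2}+o(n^{-2}).$$

With the weight (2), the bound (3) is a nonasymptotic counterpart of this formula. Its coefficient is asymptotically half as large, and the weight is truncated and averaged over the posterior.

The density (6) depends on $n$ and $m$, and we do not claim that it is Bayesian or admissible. In this respect the explicit priors of Komaki (2004), George, Liang and Xu (2006) and Li and Komaki (2022, 2026) give more information for their particular models. The inadmissibility of the Jeffreys rule for independent normal means, Poisson means and gamma scales, with replicated observations, is contained in Corollary 2(i). For the normal case of Corollary 2(iv), see Boisbunon and Maruyama (2014).

The connection between admissibility and recurrence goes back to Brown (1971), and to Johnstone (1984) for a Poisson mean. Eaton (1992) obtained sufficient conditions for admissibility from recurrence of a Markov chain defined by the model and the prior. The integral on the right-hand side of (5) is the Dirichlet form of the sample space version of his chain [Hobert and Robert (1999)]. Takanashi and McAlinn (2023, 2026) study predictive densities in location models as Markov kernels, and Li and Komaki (2026) use potentials of a random walk in gamma models. In the present argument, (4) compares the chain with the Fisher metric in an arbitrary regular model. The Cramér–Rao inequality is more commonly used to prove admissibility, as in Hodges and Lehmann (1951).

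Several standard ideas enter the proofs. Formula (6) is a variant of Doob's $h$-transform, and the passage from a Hardy inequality to a positive supersolution is the Agmon–Allegretto–Piepenbrink principle. Corollary 1 resembles the radial test of Brown (1971). The discretization in Theorem 2 follows Kanai (1986) and Coulhon and Saloff-Coste (1995). Lemma 3 is a growth criterion in the spirit of Brown and Hwang (1982) and of Theorem 3 of Komaki (2004). Grünwald and Harremoës (2009) observed that heavy tails can inflate the Jeffreys integral of an exponential family, and the same effect underlies Theorem 4.

## APPENDIX

PROOF OF LEMMA 1. Let $\mathcal S$ be the $\sigma$-field of events invariant under permutations of the $n+m$ observations. In the Poisson setting, let $\mathcal S$ be generated by $x+y$. For every $\theta$, we have $Tu=E_\theta[u(x)|\mathcal S]$, and $Tu$ is a finite weighted average of values of $u$. Moreover,

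$$\operatorname{Var}_\theta(Tu)\le\frac n{n+m}\operatorname{Var}_\theta(u).\tag{12}$$

For independent observations, (12) is the variance bound for a $U$-statistic of degree $n$ based on $n+m$ observations [Hoeffding (1948), Theorem 5.2]. We apply it to the symmetrization of $u$, whose variance is at most that of $u$.

In the Poisson setting, define the Charlier polynomials by

$$e^{-rz}(1+z)^j=\sum_kC_k(j;r)\frac{z^k}{k!}.$$

They form an orthogonal basis for the Poisson law with mean $r$, with squared norms $k!\,r^k$. Put $\rho=a/(a+b)$. The generating function shows that $T$ maps $C_k(x_i;a\lambda_i)$ to $\rho^kC_k(x_i+y_i;(a+b)\lambda_i)$, which multiplies the squared norm by $\rho^k$. Thus $T$ preserves orthogonality of the product basis and multiplies the squared norm of each nonconstant element by at most $\rho$. This proves (12).

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(M)$. The Markov kernel $P$ in (6) preserves $M$, because $\int Pu\,dM=\int E_\theta[Tu]\,d\pi=\int u\,dM$ for $u\ge0$. Hence $P$ is a contraction of $L^2(M)$. Also,

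$$\langle u,Pu\rangle=\int E_\theta[u\,Tu]\,d\pi=\int E_\theta[(Tu)^2]\,d\pi.$$

For bounded $u\in L^2(M)$, (12) therefore gives

$$\langle u,u-Pu\rangle\ge\frac m{n+m}\int\operatorname{Var}_\theta(u)\,d\pi.$$

On the other hand, (5) gives

$$\int\overline Wu^2\,dM=\int W\{(E_\theta u)^2+\operatorname{Var}_\theta(u)\}\,d\pi\le(n+\kappa)\int\operatorname{Var}_\theta(u)\,d\pi.$$

Put

$$w(x)=\frac{m\,\overline W(x)}{(n+m)(n+\kappa)}.$$

Since the likelihood is positive, $0<w<1$ almost everywhere. We have shown that $\langle u,u-Pu\rangle\ge\langle u,wu\rangle$, and this extends to all $u\in L^2(M)$ by continuity. Since $e^{-w}-1+w\ge w^2/3$,

$$\langle u,e^{-w}u-Pu\rangle\ge\tfrac13\|wu\|^2,\qquad u\in L^2(M).\tag{13}$$

We next construct the function used in (6). Choose a strictly positive $\varphi\in L^2(M)$, and define

$$u_0=0,\qquad u_{j+1}=w\varphi+e^wPu_j.$$

These functions belong to $L^2(M)$ and increase with $j$. From $u_j\le u_{j+1}$, we obtain $e^{-w}u_j-Pu_j\le w\varphi$. By (13),

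$$\tfrac13\|wu_j\|^2\le\langle u_j,w\varphi\rangle\le\|wu_j\|\,\|\varphi\|.$$

Thus $\|wu_j\|\le3\|\varphi\|$. By monotone convergence, the limit $u$ satisfies

$$0<u<\infty,\qquad0<Pu\le e^{-w}u$$

almost everywhere. The exceptional set has probability zero for every $\theta$, because the densities are positive.

Define $q$ by (6). By concavity of the logarithm,

$$\log\frac{q(y;x)}{p_\pi(y|x)}\ge w(x)+Z,\qquad Z=T(\log u)(x,y)-\log u(x).\tag{14}$$

Inequality (3) is trivial when $R(\theta,p_\pi)=\infty$, so assume that this risk is finite. Then

$$Z^+\le\frac{q(y;x)}{p(y|\theta)}+\log^+\frac{p(y|\theta)}{p_\pi(y|x)},$$

and the right-hand side is integrable. Given $\mathcal S$, the variable $Z$ takes finitely many values and has mean zero. Hence $E_\theta Z^-=E_\theta Z^+<\infty$, and $E_\theta Z=0$. Taking expectations in (14) proves (3).

Since $E_\theta w>0$, the density $q$ dominates $p_\pi$ if $R(\theta,p_\pi)$ is finite for some $\theta$. If that risk is infinite everywhere, then $p(y|\theta_0)$ dominates $p_\pi$ for any fixed $\theta_0$. □

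PROOF OF LEMMA 2. We suppress the index $l$. Let $\overline G(x)$ and $\overline G(x,y)$ be the posterior means of $G$. The Bayesian predictive density for the finite measure $G\pi$ is $p_G=p_\pi\overline G(x,y)/\overline G(x)$. Put

$$J=\int\overline G(x)D(p_G,p_\pi)\,dM=\iint\ell(\overline G(x,y),\overline G(x))\,p_\pi(y|x)\,dy\,dM.$$

The mean of a positive variable $V$ minimizes $E[\ell(V,t)]$ over $t$. Replacing $\overline G(x)$ by $\gamma(x)$ therefore does not decrease the last integral. Jensen's inequality in the first argument of $\ell$ then shows that $J$ is at most the integral in (8).

Suppose that $R(\theta,q)\le R(\theta,p_\pi)$ for all $\theta$. Write

$$\log(q/p_\pi)=\log(p_G/p_\pi)+\log(q/p_G).$$

Under the finite joint measure generated by $G\pi$, the first term is integrable when $J<\infty$, and the second has an integrable positive part. Fubini's theorem gives

$$0\le\int G\,\{R(\theta,p_\pi)-R(\theta,q)\}\,d\pi=J-\int\overline G(x)D(p_G,q)\,dM.$$

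The squared Hellinger distance is bounded by the Kullback–Leibler divergence. The triangle inequality therefore yields

$$\int\overline G(x)\int(q^{1/2}-p_\pi^{1/2})^2\,dy\,dM\le4J\to0.$$

The functions $\overline G(x)$ have a common positive lower bound, namely $c$ times the posterior probability of the fixed set. Hence $q=p_\pi$ almost everywhere, and the two risks coincide for every $\theta$. □

PROOF OF THEOREM 2. By Theorem 1, only admissibility in the parabolic case remains to be proved. Put

$$\beta=4\log C_0,\qquad\Lambda=3\beta+1,\qquad L=(\beta+2)(\Lambda+\beta+1).$$

Constants denoted by $C$ depend only on $C_0$, $C_1$ and $n$.

First, we discretize $\Theta$. Let $\theta_0,\theta_1,\dots$ be a maximal set of points with mutual distances $d_{ij}\ge1$. Choose a measurable partition $\{A_i\}$ with $B(\theta_i,1/2)\subset A_i\subset B(\theta_i,1)$, and put $v_i=\pi(A_i)$. Write $i\sim j$ if $d_{ij}<3$, allowing $i=j$. For $i\sim j$,

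$$B(\theta_j,1/2)\subset B(\theta_i,4)\subset B(\theta_j,8).$$

By (A1), each index has at most $e^\beta$ neighbors, and $v_i\le e^\beta v_j$ for $i\sim j$. Subdividing a nearly shortest curve shows that any $i$ and $j$ are joined by a path of at most $\lfloor d_{ij}\rfloor+1$ steps. These facts and repeated use of (A1) give

$$v_j\le Ce^{\beta d_{ij}}v_i,\qquad\pi(B(\theta,\delta))\ge C^{-1}\delta^\beta v_i\quad(\theta\in A_i,\ 0<\delta\le1).\tag{15}$$

For a sequence $h=(h_i)$, put $\mathcal E(h)=\sum_{i\sim j}v_i(h_i-h_j)^2$. We claim that

$$\sum_{i,j}v_ie^{-\Lambda d_{ij}}(h_i-h_j)^2\le C\mathcal E(h).\tag{16}$$

If $\lfloor d_{ij}\rfloor=r$, then $(h_i-h_j)^2$ is at most $r+1$ times the sum of squared increments along the chosen path. Each vertex $k$ of that path satisfies $v_i\le e^{\beta(r+1)}v_k$, and a given edge is used by at most $e^{2\beta(r+1)}$ such pairs. Since $\sum_r(r+1)e^{(3\beta-\Lambda)r}<\infty$, (16) follows.

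Second, we bound the overlap between cells. Let

$$c_{ij}=\int_{A_i}\int_{A_j}\int\frac{p(x|\theta)p(x|\theta')}{p_\pi(x)}\,dx\,d\pi(\theta')\,d\pi(\theta).$$

For fixed $i$ and $j$, put

$$\delta=e^{-(\Lambda+\beta+1)d_{ij}},\qquad K=\frac{\delta^{-\beta-1}}{\min(v_i,v_j)},\qquad F_\theta=\{x:p(x|\theta)>Kp_\pi(x)\}.$$

By (4), the probability of a fixed event is Lipschitz in the parameter, with constant $n^{1/2}/2$. Consequently,

$$K^{-1}\ge M(F_\theta)\ge\pi(B(\theta,\delta))\{\operatorname{Pr}_\theta(F_\theta)-n^{1/2}\delta/2\}.$$

By (15), $\operatorname{Pr}_\theta(F_\theta)\le C\delta$ for $\theta\in A_i\cup A_j$. The part of $c_{ij}$ where $x\in F_\theta\cup F_{\theta'}$ is therefore at most $C(v_i+v_j)\delta$.

On the remaining part, the integrand is at most $K\{p(x|\theta)p(x|\theta')\}^{1/2}$. By (A3), this part contributes at most

$$CKv_iv_je^{-Ld_{ij}}=C\max(v_i,v_j)\,\delta.$$

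Using (15) again, we obtain

$$c_{ij}\le Cv_ie^{-(\Lambda+1)d_{ij}}.\tag{17}$$

Third, we construct the functions for Lemma 2. No positive multiple of the indicator of $A_0$ is a Hardy weight. Thus, for every $\varepsilon>0$, there is $H\in C^1\cap L^2(\pi)$ such that

$$\int_{A_0}H^2\,d\pi=v_0,\qquad\int|\nabla H|^2\,d\pi\le\varepsilon.$$

Let $h_i$ be the absolute value of the mean of $H$ on $A_i$. Then $\sum_iv_ih_i^2<\infty$. The ball $B(\theta_i,4)$ contains $A_i\cup A_j$ whenever $i\sim j$, and these balls have bounded overlap. Hence (A2) gives

$$\mathcal E(h)\le C\varepsilon,\qquad h_0^2\ge1-C\varepsilon/v_0.$$

Take $\varepsilon$ so small that $h_0^2\ge1/2$.

To control logarithms, replace $h$ by $k_i=\sup_jh_je^{-\Lambda d_{ij}}$. We have

$$0\le k_i-h_i\le\sup_je^{-\Lambda d_{ij}}|h_j-h_i|.$$

By (16), $\sum_iv_i(k_i-h_i)^2\le C\varepsilon$. It follows that $\sum_iv_ik_i^2<\infty$ and $\mathcal E(k)\le C\varepsilon$. Moreover, $k_i>0$ and $|\log(k_i/k_j)|\le\Lambda d_{ij}$.

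Let $G=k_i^2$ on $A_i$, and let $\gamma=\overline G$. Then $G$ is integrable and $G\ge1/2$ on $A_0$. The inequality $z\coth z\le1+z$, $z>0$, gives

$$\ell(s^2,t^2)\le(s^2-t^2)\log(s^2/t^2)\le\{4+2|\log(s/t)|\}(s-t)^2.$$

By convexity of $\ell$ in its second argument, followed by (17) and (16),

$$\begin{aligned}\int E_\theta[\ell(G(\theta),\gamma(x))]\,d\pi&\le\sum_{i,j}c_{ij}\,\ell(k_i^2,k_j^2)\\&\le C\sum_{i,j}v_ie^{-\Lambda d_{ij}}(k_i-k_j)^2\le C\varepsilon.\end{aligned}$$

Letting $\varepsilon\to0$ and applying Lemma 2 completes the proof. □

PROOF OF LEMMA 3. Put $r=a\mu$, $\tilde x=\sum_ix_i$ and $\tilde y=\sum_iy_i$. We have

$$p(x|\theta)\le e^{-r}r^{\tilde x}/\tilde x!\le2^{\tilde x}e^{-r/2},$$

so $p_\pi(x)\le C2^{\tilde x}$. Restricting the prior integral to a compact set of positive measure gives $-\log p_\pi(x,y)\le C(1+\tilde x+\tilde y)^2$. Hence the posterior is proper, and

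$$R(\theta,p_\pi)\le E_\theta[-\log p_\pi(y|x)]<\infty.$$

For the second assertion, let $0<\varepsilon\le1/2$ and $l\ge1$, and put

$$\phi(t)=(1+t)^{-\varepsilon}(1+t/l)^{-2},\qquad G(\theta)=\phi(r),\qquad\gamma(x)=\phi(\tilde x).$$

The growth assumption and integration by parts show that

$$\int\chi(r)\,d\pi\le C\left\{\chi(0)+\int_0^\infty\chi(t)\,dt\right\}\tag{18}$$

for every continuous function $\chi$ decreasing to zero. In particular, $G$ is integrable. Also $G\ge(1+r)^{-3}$, which gives the common lower bound required in Lemma 2.

Put $Y=\log\{\phi(\tilde x)/\phi(r)\}$ and $V=\max\{1,(1+r)/(1+\tilde x)\}$. Then

$$e^Y\le V^3,\qquad|Y|\le\left(\frac\varepsilon{1+r}+\frac2{l+r}\right)V|\tilde x-r|,$$

and

$$\ell(G,\gamma)=\phi(r)(e^Y-1-Y)\le\tfrac12\phi(r)Y^2V^3.$$

The variable $\tilde x$ is Poisson with mean $r$, so

$$E(1+\tilde x)^{-10}\le10!\,E\prod_{j=1}^{10}(\tilde x+j)^{-1}\le10!\,r^{-10}.$$

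Thus $EV^{10}$ is bounded uniformly in $r$. Since $E(\tilde x-r)^4=r+3r^2$, the Cauchy–Schwarz inequality gives $E[V^5(\tilde x-r)^2]\le C(1+r)$. Therefore

$$E_\theta[\ell(G,\gamma)]\le C\left\{\frac{\varepsilon^2}{(1+r)^{1+\varepsilon}}+\frac{l^2}{(1+r)^\varepsilon(l+r)^3}\right\}.$$

By (18), the integral of the right-hand side is at most $C(\varepsilon+l^{-\varepsilon})$, with $C$ independent of $\varepsilon$ and $l$. Taking $\varepsilon=(\log l)^{-1/2}$ and letting $l\to\infty$ proves (8). □
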